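# Minimax Design with Mutual Information for Computer Experiments (MICE): The Squared-Exponential Emulator on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The MICE criterion of Beck and Guillas divides the predictive variance of a Gaussian process by a second variance, computed with a nugget from the unused candidates. We ask which prediction loss, if any, this ratio minimizes. We answer for noise-free emulation on $[-1,1]$, with known mean, unit variance and squared-exponential correlation of known length $\ell$, as the number $M$ of runs grows. The smallest achievable maximum variance is asymptotic to $4e^{-1/(2\ell^2)}(2\ell)^{-2M}/M!$. Maximum entropy designs have twice this variance. Designs that MICE cannot improve by exchanging a point attain it, if the candidates are evenly spread and sufficiently numerous. For a fixed nugget our proof needs superexponentially many. With polynomially many candidates, at least $M^9$, the same level is attained outside a shrinking boundary layer, where the variance overshoots by a factor of about 1.35.

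## 1 Introduction

An emulator is only as accurate as its design allows. The classical measures of a design for a Gaussian process (GP) emulator are its maximum and its integrated predictive variance [14]. Both are awkward to optimize, so information criteria are often used instead. Maximum entropy sampling [15] and its greedy form, ALM, are known to favor the boundary; see [1] for a recent study. Mutual information [4, 11] counters this tendency. Beck and Guillas [2] adapted it to computer experiments by putting a large nugget in the denominator of the criterion. They showed numerically that the resulting MICE algorithm predicts well, but their guarantee concerns mutual information rather than prediction error.

Sharp links between design criteria are known under weak correlation [7]. Less is known for a fixed squared-exponential correlation, even with one input. Karvonen and Suzuki [10] determined the minimax error up to a subexponential factor. Upper bounds are available for arbitrary designs [8] and for approximate maximum entropy designs [9]. Yarotsky [17] found an exact interpolation error formula, from which his Lemma 3 yields the predictive variance up to a bounded factor. These estimates cannot rank criteria whose losses differ by a constant factor.

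In this work we ask whether the MICE ratio is the right criterion for some prediction loss. For one input, known parameters and squared-exponential correlation, we show that it is. With sufficiently many evenly spread candidates, its denominator cancels exactly the bias of entropy, and designs that are stable under MICE exchanges are asymptotically minimax. To prove this we find the predictive variance of every design up to a factor $1+O(1/M)$, and from it the exact minimax constant.

Section 2 gives the variance formula and the optimal values. Section 3 treats entropy and weighted entropy designs. Section 4 contains the main result on MICE, Section 5 compares the designs, and Section 6 concludes. The proofs are collected in the appendix.

## 2 Gaussian process prediction on an interval

Consider a centered GP on $[-1,1]$ with covariance $K(x,y)=e^{-t(x-y)^2/2}$, where $t=\ell^{-2}$ is fixed. For a finite set $D$ and a nugget $\tau^2\ge0$, let

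$$s_D^2(x;\tau^2)=1-k_D(x)^T(K_D+\tau^2I)^{-1}k_D(x),\qquad s_D^2=s_D^2(\cdot\,;0),$$

where $K_D=(K(y,y'))_{y,y'\in D}$ and $k_D(x)=(K(x,y))_{y\in D}$. As in [2], the nugget enters only through the matrix.

A design is a set $D$ of $M$ distinct points $x_i=\cos\theta_i$, with $\theta_i\in[0,\pi]$. We write $\bar x_D$ for their mean, $\omega_D(x)=\prod_i(x-x_i)$, and $D_{-i}=D\setminus\{x_i\}$. The supremum norm on $[-1,1]$ is $\|\cdot\|$, and a dot denotes $d/d\theta$, where $x=\cos\theta$. We also put

$$\mathcal G(h)=\exp\Big(\frac1\pi\int_0^\pi\log h(\cos\theta)\,d\theta\Big),\qquad B_M=\frac{4e^{-t/2}(t/4)^M}{M!}.$$

Throughout, $\rho$ is a fixed positive $C^3$ probability density on $[-1,1]$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $t$, $\rho$ and the fixed data in the hypotheses.

**Theorem 1** *For every design $D$ of size $M\ge1$,*

$$s_D^2(x)=\frac{t^M}{M!}\,\omega_D(x)^2\exp\big(-t(x-\bar x_D)^2+R_D(x)\big),\qquad \|R_D\|_{C^2[-1,1]}\le \frac CM. \tag{1}$$

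No separation or space-filling condition is needed. The bound on the derivatives of $R_D$ lets us use (1) in optimality conditions.

**Theorem 2** *As $M\to\infty$,*

$$\inf_{|D|=M}\|\rho s_D^2\|=\mathcal G(\rho)B_M\Big(1+O\Big(\frac{\log M}M\Big)\Big),\qquad \inf_{|D|=M}\frac12\int_{-1}^1s_D^2\,dx\sim\frac\pi8B_M .$$

Taking $\rho$ constant shows that the minimax variance is asymptotic to $B_M$. Recall that $s_D(x)$ is also the worst-case error at $x$ over the unit ball of the reproducing kernel Hilbert space of $K$. The minimal uniform error studied in [10] is therefore asymptotic to $2e^{-t/4}(\sqrt t/2)^M/\sqrt{M!}$.

## 3 Entropy and weighted entropy designs

A maximum entropy design maximizes $\det K_D$. More generally, we may maximize $\det K_D\prod_iw(x_i)$ for a weight $w$. Since $\det K_D=\det K_{D_{-i}}\,s^2_{D_{-i}}(x_i)$, each $x_i$ then maximizes $ws^2_{D_{-i}}$. We need only an approximate first-order condition:

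$$w(x_i)>0,\qquad \sin\theta_i\,\big|\big(\log (ws^2_{D_{-i}})\big)'(x_i)\big|\le \frac CM\qquad(1\le i\le M). \tag{2}$$

**Theorem 3** *Let $w(x)=(1-x^2)^\gamma e^{g(x)}$, and consider designs $D$ of size $M\to\infty$ that satisfy (2). There are phase functions $\phi=\phi_D(\theta)$ for which the following hold uniformly in $\theta$.*

*(a) If $\gamma=1/2$ and $g\in C^3$ is fixed, then*

$$e^gs_D^2=\mathcal G(e^g)B_M\big(1+O(M^{-1}\log M)\big)\cos^2\phi,$$

*with $\phi(0)=0$, $\phi(\pi)=M\pi$ and $\dot\phi=M+O(1)$.*

*(b) If $\gamma=0$ and $g=g_M$ has $C^3$ norm at most a fixed power of $\log M$, then*

$$e^gs_D^2=\mathcal G(e^g)B_M\big(2\sin\theta\cos^2\phi+O(M^{-1/4})\big),$$

*with $\dot\phi\sim M$ uniformly on $[M^{-2/3},\pi-M^{-2/3}]$.*

Part (b) with $g=0$ describes maximum entropy designs. Their variance oscillates under the envelope $2B_M\sqrt{1-x^2}$. Its maximum is asymptotic to $2B_M$ and its mean to $\pi B_M/4$. By Theorem 2, **maximum entropy loses exactly a factor of two under both losses**. Part (a) shows that the weight $\sqrt{1-x^2}$ flattens the envelope.

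For polynomial interpolation, the corresponding extremal points are the Lobatto and Chebyshev nodes, by a theorem of Stieltjes [16, §6.7]. Our proof combines his differential equation argument with the amplitude and phase method of Sonin and Prüfer.

## 4 Mutual information and minimax design

### 4.1 The denominator of the MICE criterion

Divide $[-1,1]$ into $N$ intervals of $\rho$-mass $1/N$, and form a candidate set $X$ of $N$ distinct points by taking one from each. For constant $\rho$ this covers regular grids and one-dimensional Latin hypercubes. Given $E\subset X$ and a nugget $\tau_s^2>0$, the MICE score [2] of a candidate $x\notin E$ is

$$S(x\mid E)=\frac{s_E^2(x)}{s^2_{X\setminus(E\cup\{x\})}(x;\tau_s^2)}.$$

Put $\lambda=\tau_s^2/N$, and define the *effective degree* $n$ as the largest integer with $B_n\ge\lambda$. For a fixed nugget, $n\sim\log N/\log\log N$. Let

$$\kappa_n(x)=\sum_{k<n}(k+\tfrac12)P_k(x)^2,$$

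where $P_k$ is the Legendre polynomial of degree $k$.

**Theorem 4** *Let $M$ and $n$ be sufficiently large, and let $N\ge n^4M^8$. There is a positive function $v$, depending only on $t,\rho,\lambda$, such that, uniformly in $x$ and in $E\subset X$ with $|E|\le M$,*

$$s^2_{X\setminus E}(x;\tau_s^2)=\lambda v(x)\big(1+O(M^{-7})\big),\qquad v(x)=\frac{\kappa_n(x)}{\rho(x)}\big(1+O(n^{-1/2})\big).$$

*Moreover, $\|\log v\|_{C^3}\le Cn^9$.*

The function $1/v$ is a regularized Christoffel function in the sense of Pauwels, Bach and Vert [13], who found its asymptotics for Sobolev-type kernels. Away from the endpoints, $\kappa_n(x)\sim n/(\pi\sqrt{1-x^2})$. Hence MICE multiplies the ALM score by approximately $\rho(x)\sqrt{1-x^2}$, up to a constant. This is the weight of Theorem 3(a). The additive fine-grid bound in [2] does not detect this shape, because the denominator itself tends to zero.

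### 4.2 MICE with exchanges

To separate the criterion from the greedy search, we let MICE reconsider its choices. The variances do not depend on the simulator output, so this costs no simulator runs.

> **MICE exchange algorithm**
>
> **Require:** $X$, $\tau_s^2$, and a design $D\subset X$ of size $M$.
>
> **Step 1.** Look for $i$ and $x\in X\setminus D$ with $S(x\mid D_{-i})>(1+M^{-5})\,S(x_i\mid D_{-i})$.
>
> **Step 2.** If there is such a pair, replace $x_i$ by $x$ and return to Step 1.
>
> **Output:** $D$.

We call a design *MICE-stable* if it admits no such pair. With $J_0,J_1$ the Bessel functions, define

$$\beta(z)=\frac{\pi z}2\big(J_0(z)^2+J_1(z)^2\big),\qquad c_*=\max_{z\ge0}\beta(z)\approx1.35 .$$

Note that $\beta(z)\to1$ as $z\to\infty$. The following is our main result.

**Theorem 5** *Let $M\to\infty$ and $n\to\infty$, with $N\ge n^4M^8$. For large $M$ the exchange algorithm terminates. Let $D$ be any MICE-stable design.*

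*(a) If $n\ge M^{12}$, then $D$ is asymptotically minimax:*

$$\|\rho s_D^2\|=\Big(1+O\Big(\frac{\log M}M\Big)\Big)\inf_{|D'|=M}\|\rho s_{D'}^2\|,$$

*where $D'$ ranges over all designs in $[-1,1]$.*

*(b) If $n=O(\log M)$, then uniformly in $\theta$,*

$$\rho s_D^2=\mathcal G(\rho)B_M\Big(\beta\big(n\min\{\theta,\pi-\theta\}\big)\cos^2\phi+o(1)\Big),$$

*with $\phi$ as in Theorem 3(b). In particular, $\|\rho s_D^2\|\sim c_*\inf_{|D'|=M}\|\rho s_{D'}^2\|$.*

*In both cases, if $\rho$ is constant, then $\frac12\int_{-1}^1 s_D^2\,dx\sim B_M/2$.*

So in regime (a) the loss that MICE minimizes is the maximum predictive variance, with the candidate density acting as an importance weight. This regime is reached with any fixed nugget once $\log N\ge M^{13}$. It is also reached with polynomially many candidates and a very small nugget.

Regime (b) includes the default $\tau_s^2=1$ of [2] with $M^9\le N\le M^a$, for any fixed $a\ge9$. There the peaks of the variance are at the minimax level except within distance of order $n^{-2}$ of the endpoints. The overshoot $c_*$ does not depend on $\ell$, $\rho$ or $\tau_s^2$.

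### 4.3 Why exchanges are needed

No nested sequence of designs is asymptotically minimax. József Beck [3] proved that there is $c>0$ such that every sequence $(z_j)$ on the unit circle has $\max_{|z|=1}\prod_{j\le k}|z-z_j|>k^c$ for infinitely many $k$. Apply this to $e^{i\theta_1},e^{-i\theta_1},e^{i\theta_2},e^{-i\theta_2},\dots$. The product of the first $2M$ factors has maximum $2^M\|\omega_D\|$, and one more factor at most doubles it. By Theorem 1, $\|s_D^2\|/B_M$ is therefore unbounded along every nested sequence.

## 5 A comparison of the designs

Table 1 collects the limits for constant $\rho$. MICE-stable designs improve on maximum entropy under both losses and in both regimes.

| Design | Maximum variance | Mean variance |
|---|---|---|
| Maximum entropy | $2$ | $2$ |
| MICE-stable, regime (b) | $c_*\approx1.35$ | $4/\pi\approx1.27$ |
| MICE-stable, regime (a) | $1$ | $4/\pi\approx1.27$ |

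*Table 1: Limiting ratio of each loss to its smallest possible value.*

The same ratios apply to Cartesian products of these designs on $[-1,1]^p$, with product correlation, when they are compared with the best $M\times\dots\times M$ grid. Indeed, on a grid $1-s^2=\prod_j(1-s_j^2)$, where $s_j^2$ is the one-dimensional variance in coordinate $j$. Each loss is thus asymptotic to the sum of the one-dimensional losses.

## 6 Conclusion

For the squared-exponential emulator on an interval, the denominator of MICE supplies the correction that turns entropy designs into asymptotically minimax designs, once its effective degree is large enough. At a slowly growing effective degree, the correction fails only in a boundary layer.

The results are asymptotic and assume known parameters and exact interpolation. The exponents in Theorem 5 are not optimized, and they call for far more candidates than are used in practice. We have not treated general designs in several inputs, Matérn correlations, or the range of $n$ between the two regimes. The case $n\approx M$ may behave differently, since its polynomial analogue is the Christoffel-weighted Fekete problem of [6], which is solved by Gauss nodes.

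## Appendix. Proofs of theorems

We prove Theorem 3 before Theorem 2. We use freely the polynomial inequalities of Bernstein and Markov, and Nikolskii's inequality $\|p\|\le C(1+\deg p)\|p\|_{L^2[-1,1]}$.

The expansion $\log|2(\cos\theta-\cos\theta_i)|=-2\sum_{k\ge1}k^{-1}\cos k\theta\cos k\theta_i$ shows that $U=\log(2^M|\omega_D|)$ has mean zero in $\theta$, and that $U\cos\theta$ has mean $-M\bar x_D$. Hence $M\bar x_D$ is the mean of $(\max U-U)\cos\theta$, and

$$\mathcal G(\omega_D^2)=4^{-M},\qquad M|\bar x_D|\le\log\big(2^M\|\omega_D\|\big). \tag{3}$$

We also use $\mathcal G(\sqrt{1-x^2})=1/2$ and $\mathcal G(e^{-t(x-a)^2})=e^{-t/2-ta^2}$.

**Proof. [Theorem 1]** For $z\in\mathbb C^m$, the Cauchy–Binet formula gives the classical Schur function expansion (see [5])

$$\det(e^{tz_iz_j})=\prod_{i<j}(z_i-z_j)^2\prod_{k<m}\frac{t^k}{k!}\cdot I_m(z),\qquad I_m(z)=\sum_\alpha\frac{t^{|\alpha|}}{(m)_\alpha}\,\mathsf s_\alpha(z)^2 .$$

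Here $\alpha$ runs over partitions with at most $m$ parts, $\mathsf s_\alpha$ is the Schur polynomial, and $(m)_\alpha=\prod_{(i,j)\in\alpha}(m+j-i)$. The function $I_m$ is entire, and $I_m\ge1$ on $\mathbb R^m$.

Let $d=|\alpha|$. A column of length $k$ contributes at least $m!/(m-k)!\ge(m/e)^k$ to $(m)_\alpha$, so $0<m^d/(m)_\alpha\le e^d$. If $d^2\le m/2$, the bound $|j-i|<d$ gives $|m^d/(m)_\alpha-1|\le2d^2/m$. In all cases, therefore,

$$|m^d/(m)_\alpha-1|\le2d^2e^d/m\le C\,3^d/m .$$

It follows that

$$\Big|I_m(z)-\sum_\alpha(t/m)^{|\alpha|}\mathsf s_\alpha(z)^2\Big|\le\frac Cm\sum_\alpha(3t/m)^{|\alpha|}|\mathsf s_\alpha(z)|^2 .$$

With $\sigma_k(z)=\sum_iz_i^k$, Cauchy's identity [12, §I.4] states that

$$\sum_\alpha a^{|\alpha|}\mathsf s_\alpha(z)\mathsf s_\alpha(z')=\exp\sum_{k\ge1}\frac{a^k}k\sigma_k(z)\sigma_k(z')\qquad\text{if } |a|\max_{i,j}|z_iz_j'|<1 .$$

Suppose that $|z_i|\le3$ for all $i$, that $|\sigma_1(z)|\le3$, and that $m$ is large. Apply the identity to both sums above. In each exponent the term $k=2$ is bounded, and the other terms add up to $O(1/m)$, since $|\sigma_k|\le3^km$. Thus

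$$I_m(z)=\exp\big(t^2\sigma_2(z)^2/(2m^2)\big)+O(1/m). \tag{4}$$

Take $z=(x_i-\bar x_D)_{i\le M}$ and $z^+=(z,x-\bar x_D)$. By stationarity,

$$s_D^2(x)=\frac{\det K_{D\cup\{x\}}}{\det K_D}=\frac{t^M}{M!}\,\omega_D(x)^2e^{-t(x-\bar x_D)^2}\,\frac{I_{M+1}(z^+)}{I_M(z)} .$$

For complex $|x|\le2$, (4) applies to both $z$ and $z^+$, and $\sigma_2(z^+)/(M+1)=\sigma_2(z)/M+O(1/M)$. The last ratio is therefore holomorphic in $x$ and equal to $1+O(1/M)$ on this disc. Cauchy's estimates give (1) for large $M$. The remaining values of $M$ follow by compactness, because $I_m\ge1$ on $\mathbb R^m$. ∎

**Proof. [Theorem 3]** Let $L$ denote a constant in case (a) and a power of $\log M$ in case (b). Its value may change from line to line. Put

$$\omega=\omega_D,\qquad q=g-t(x-\bar x_D)^2,\qquad b=(1-x^2)q',\qquad u=2^Me^{q/2}\omega .$$

By (1) and (3),

$$e^gs_D^2=\frac{(t/4)^M}{M!}u^2\big(1+O(1/M)\big),\qquad \mathcal G(u^2)=\mathcal G(e^q)=\mathcal G(e^g)e^{-t/2-t\bar x_D^2}. \tag{5}$$

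*Step 1: a differential equation.* Apply (1) to $D_{-i}$, whose mean is $\bar x_D+O(1/M)$. Since $\omega''(x_i)/\omega'(x_i)=\sum_{j\ne i}2/(x_i-x_j)$, condition (2) becomes

$$(1-x_i^2)\omega''(x_i)+\big(b(x_i)-2\gamma x_i\big)\omega'(x_i)=\epsilon_i\sin\theta_i\,\omega'(x_i),\qquad|\epsilon_i|\le C/M .$$

A node at $\pm1$ is possible only if $\gamma=0$, and then both sides vanish.

The polynomial $p=(1-x^2)\omega''-2\gamma x\omega'+M(M-1+2\gamma)\omega$ has degree less than $M$. Partial fractions give

$$\frac{p+b\omega'}\omega=\sum_i\frac{\epsilon_i\sin\theta_i+b(x)-b(x_i)}{x-x_i}.$$

In terms of $u$ and $\theta$, this reads

$$\ddot u-(1-2\gamma)\cot\theta\,\dot u+Vu=r,\qquad r=u\sum_i\frac{\epsilon_i\sin\theta_i}{\cos\theta-\cos\theta_i}, \tag{6}$$

where

$$V=M(M-1+2\gamma)-\sum_i\frac{b(x)-b(x_i)}{x-x_i}-(1-x^2)\Big(\frac{q'^2}4+\frac{q''}2\Big)+\gamma xq' .$$

As $\|q\|_{C^3}\le L$, we have $V=M^2+O(LM)$ and $\dot V=O(LM)$.

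*Step 2: amplitude and phase.* The zeros of $u$ in $(0,\pi)$ are simple, so on that interval we may write

$$u=A\cos\phi,\qquad\dot u=-\sqrt V A\sin\phi,\qquad A>0 .$$

Let $A_*=\sup A$. Then $|u|\le A_*\min\{1,2M|\theta-\theta_i|\}$ for each $i$. Also

$$|\cos\theta-\cos\theta_i|=2\sin\tfrac{\theta+\theta_i}2\sin\tfrac{|\theta-\theta_i|}2\ge\pi^{-1}|\theta-\theta_i|\sin\theta_i .$$

Hence $|r|\le CA_*M^{-1}\sum_i\min\{M,|\theta-\theta_i|^{-1}\}$. This gives $|r|\le CMA_*$ and $\int_0^\pi|r|\le CA_*\log M$. Equation (6) yields

$$\dot A=(1-2\gamma)A\cot\theta\sin^2\phi+\xi,\qquad \xi=-\frac{\dot V}{2V}A\sin^2\phi-\frac{r\sin\phi}{\sqrt V},$$

$$\dot\phi=\sqrt V+\Big((1-2\gamma)\cot\theta-\frac{\dot V}{2V}\Big)\sin\phi\cos\phi-\frac{r\cos\phi}{A\sqrt V}.$$

Consequently,

$$\int_0^\pi|\xi|\le\frac{LA_*\log M}M,\qquad\dot\phi=M+O\big((1-2\gamma)|\cot\theta|+LA_*/A\big). \tag{7}$$

*Step 3: case (a).* Here $\dot A=\xi$. By (7), $A=A_*(1+O(M^{-1}\log M))$ and $\dot\phi=M+O(1)$. At both endpoints $\dot u=0$ and $u\ne0$, and $u$ has exactly $M$ zeros. We can thus take $\phi(0)=0$, and then $\phi(\pi)=M\pi$.

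Changing variables from $\theta$ to $\phi$ shows that $\log\cos^2\phi$ has mean $-\log4+O(1/M)$. So

$$A_*^2=4\mathcal G(e^q)\big(1+O(M^{-1}\log M)\big).$$

In particular $2^M\|\omega\|\le C$, and (3) gives $\bar x_D=O(1/M)$. Now (5) proves (a).

*Step 4: the envelope in case (b).* We argue on $(0,\pi/2]$; the other half is symmetric. Put $A_0=A(\pi/2)$ and $\delta=M^{-2/3}$. Since $\dot A\ge\xi$,

$$A(\theta)\le A(\theta')+LA_*/M\qquad(\theta\le\theta'\le\pi/2). \tag{8}$$

In particular $A_*\sim A_0$. Next, $\frac d{d\theta}(A/\sin\theta)\le\xi/\sin\theta$. Integrating up to $\pi/2$ gives $A\ge\frac12A_0\sin\theta$ on $[\delta,\pi/2]$. On that interval, (7) gives $\dot\phi=M+O(L/\sin\theta)$. Moreover,

$$\frac d{d\theta}\log A=\tfrac12\cot\theta-\tfrac12\cot\theta\cos2\phi+\xi/A .$$

The last term has integral $O(L/(M\delta))$ over any subinterval. So does the middle term: insert $1=\dot\phi/M+O(L/(M\sin\theta))$ and integrate by parts. Therefore

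$$A^2=A_0^2\sin\theta\,\big(1+O(LM^{-1/3})\big)\quad\text{on }[\delta,\pi-\delta]. \tag{9}$$

Outside this interval, $A^2=O(\delta A_0^2)$ by (8).

*Step 5: the amplitude in case (b).* Choose $\theta_-\in[\delta,2\delta]$ and $\theta_+\in[\pi-2\delta,\pi-\delta]$ at which $\cos^2\phi=1$. By (9) and the change of variables used in Step 3,

$$\frac1\pi\int_{\theta_-}^{\theta_+}\log(u^2/A_0^2)\,d\theta=-\log2-\log4+O(LM^{-1/3}).$$

We show that the end intervals contribute $O(LM^{-1/3})$. The integrand is negative there, so only a lower bound is needed.

The number of nodes between $\theta_-$ and $\theta_+$ is $\pi^{-1}\int_{\theta_-}^{\theta_+}\dot\phi=M-O(M\delta)$. Hence $O(M\delta)$ nodes have $\theta_i<\theta_-$. For $\theta<\theta_-$, consider the ratios $|\cos\theta-x_i|/|\cos\theta_--x_i|$. Those with $\theta_i>\theta_-$ are at least one. Each of the others is at least $c(\theta-\theta_i)^2$, so its logarithm has integral at least $-C\delta\log M$ over $[0,\theta_-]$. Since $u(\theta_-)^2\ge c\delta A_0^2$ and $\|q\|\le L$,

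$$\int_0^{\theta_-}\log(u^2/A_0^2)\,d\theta\ge-L\delta-CM\delta^2\log M\ge-LM^{-1/3}.$$

The other end is treated in the same way. Thus $A_0^2=8\mathcal G(e^q)(1+O(LM^{-1/3}))$. It follows that $\log(2^M\|\omega\|)\le L$, so $|\bar x_D|\le L/M$ by (3). Now (5) and Step 4 prove (b). ∎

**Proof. [Theorem 2]** Let $D^*$ maximize $\det K_D\prod_i\rho(x_i)\sqrt{1-x_i^2}$ over $[-1,1]^M$. Its points are distinct and interior, and they satisfy (2) with $\gamma=1/2$ and $g=\log\rho$. Theorem 3(a) gives the upper bound in the first claim. It also gives $M+1$ points, those with $\cos^2\phi=1$, at which $\omega_{D^*}$ alternates in sign and

$$\rho s^2_{D^*}=\mathcal G(\rho)B_M\big(1+O(M^{-1}\log M)\big).$$

Suppose that $\|\rho s_D^2\|\le\|\rho s^2_{D^*}\|$. By (1) and (3), both designs have mean $O(1/M)$. The polynomial $\omega_{D^*}-\omega_D$ has degree less than $M$, so it cannot change sign $M$ times. Hence $|\omega_D|\ge|\omega_{D^*}|$ at one of the $M+1$ points. At that point (1) gives $s_D^2\ge(1-C/M)s^2_{D^*}$, which proves the lower bound.

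For the second claim, suppose that $\int s_D^2\le CB_M$. Then (1) and Nikolskii's inequality give $2^M\|\omega_D\|\le CM$. So $\bar x_D=O(M^{-1}\log M)$ by (3), and

$$\int s_D^2\,dx\sim\frac{t^M}{M!}\int\omega_D^2e^{-tx^2}dx .$$

Among monic polynomials of degree $M$, the last integral is minimized by the orthogonal polynomial for the weight $e^{-tx^2}$. By Szegő's theorem [16, Theorem 12.7.1], the minimum is asymptotic to $\pi4^{-M}\mathcal G(e^{-tx^2})=\pi4^{-M}e^{-t/2}$. The zeros of this polynomial form a design, which satisfies $\int s_D^2\le CB_M$ by (1). The claim follows. ∎

**Proof. [Theorem 4]** *Step 1: Legendre estimates.* By [16, Theorem 8.21.13] and $|P_k|\le1$,

$$\pi(k+\tfrac12)\sin\theta\,P_k(\cos\theta)^2=1+\sin\big((2k+1)\theta\big)+O\big(\min\{1,(k\sin\theta)^{-1}\}\big).$$

Summing gives $\pi n^{-1}\kappa_n\sin\theta=1+O(z^{-1}\log(2+z))$ for $z=n\sin\theta\ge1$. For bounded $n\theta$, the Mehler–Heine formula [16, Theorem 8.1.1] gives, uniformly,

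$$\frac{\kappa_n}{n^2}=\int_0^1yJ_0(yn\theta)^2\,dy+o(1)=\tfrac12\big(J_0(n\theta)^2+J_1(n\theta)^2\big)+o(1).$$

Since $\kappa_n$ is even, these estimates show that, uniformly on $[0,\pi]$,

$$\kappa_n\asymp\frac n{\sin\theta+1/n},\qquad\frac n{\pi\kappa_n}=\sin\theta+O\Big(\frac{\log n}n\Big), \tag{10}$$

$$\pi n^{-1}\kappa_n\sin\theta=\beta\big(n\min\{\theta,\pi-\theta\}\big)+o(1). \tag{11}$$

They also give $(k+\frac12)P_k^2\le C\kappa_n/n$ for $k\le2n$. With $d=\lfloor\sqrt n\rfloor$, we conclude that $\kappa_{n\pm2d}=\kappa_n(1+O(n^{-1/2}))$.

*Step 2: reduction to polynomials.* The reproducing kernel Hilbert space $H$ of $K$ consists of the functions $f=e^{-tx^2/2}F$, with $F$ real entire and

$$\|f\|_H^2=\frac t\pi\int_{\mathbb C}|F(z)|^2e^{-t|z|^2}\,d^2z<\infty .$$

Define

$$\|f\|_\lambda^2=\lambda\|f\|_H^2+\int_{-1}^1f^2\rho\,dx,\qquad v(x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\lambda^2}.$$

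By the definition of $n$, both $\lambda/B_{n-d}$ and $B_{n+d}/\lambda$ decay faster than every power of $n$.

If $F$ is a polynomial of degree at most $m$, the Bernstein–Walsh inequality gives $|F(z)|^2\le4^m(1+|z|^2)^m\|F\|^2$. Integrating, we obtain

$$\|f\|_H^2\le C\|F\|^2/B_m. \tag{12}$$

For general $f\in H$ we have $|F(z)|\le\|f\|_He^{t|z|^2/2}$. Cauchy's estimate on the Bernstein ellipse of parameter $2\sqrt{k/t}$ shows that, for large $k$, the $k$-th Chebyshev coefficient of $F$ has square at most $C\sqrt kB_k\|f\|_H^2$. Truncating the Chebyshev series gives a polynomial $p_f$ with

$$\deg p_f<n+d,\qquad\|f-e^{-tx^2/2}p_f\|_{C^3}\le n^{-10}\|f\|_\lambda. \tag{13}$$

The inequalities of Nikolskii and Markov then give

$$\|f^{(j)}\|\le Cn^{1+2j}\|f\|_\lambda\qquad(0\le j\le3). \tag{14}$$

*Step 3: the shape of $v$.* Recall that $\kappa_m(x)=\max_{\deg p<m}p(x)^2/\int p^2$. By Jackson's theorem, there are polynomials $p_\pm$ of degree at most $d$ with $p_\pm^2=(\rho e^{-tx^2})^{\pm1}(1+O(1/d))$.

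Applying the extremal property to $p_+p_f$ and using (13) gives $\rho v\le\kappa_{n+2d}(1+O(1/d))$. Conversely, take $F=p_-p$, where $p$ is extremal for $\kappa_{n-2d}(x)$. By (12) and Nikolskii's inequality, $\lambda\|f\|_H^2\le n^{-1}\int p^2$. Hence $\rho v\ge\kappa_{n-2d}(1-O(1/d))$. With Step 1, this proves the formula for $v$.

Next, $v(x)=\|k_x\|_\lambda^2$, where $k_x$ represents evaluation at $x$ in the norm $\|\cdot\|_\lambda$. By (14), $\|\partial_x^jk_x\|_\lambda\le Cn^{1+2j}$, so $|v^{(j)}|\le Cn^{2+2j}$ for $j\le3$. Since $v\ge cn$, we get $\|\log v\|_{C^3}\le Cn^9$.

*Step 4: discretization.* The variational formula for the posterior variance is

$$s^2_{X\setminus E}(x;\tau_s^2)=\lambda\sup_{f\ne0}\frac{f(x)^2}{\lambda\|f\|_H^2+N^{-1}\sum_{y\in X\setminus E}f(y)^2}.$$

By the construction of $X$ and (14), the denominator differs from $\|f\|_\lambda^2$ by at most

$$\frac1N\int_{-1}^1|(f^2)'|+\frac MN\|f\|^2\le\frac{Cn^4M}N\|f\|_\lambda^2\le CM^{-7}\|f\|_\lambda^2 .$$

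This proves the remaining claim. ∎

**Proof. [Theorem 5]** By Theorem 4,

$$S(x\mid D_{-i})=\frac{s^2_{D_{-i}}(x)}{\lambda v(x)}\big(1+O(M^{-7})\big). \tag{15}$$

For large $M$, each exchange therefore strictly increases $\det K_D/\prod_iv(x_i)$. There are finitely many designs in $X$, so the algorithm terminates.

Let $D$ be MICE-stable. Take $w=\rho\sqrt{1-x^2}$ in case (a) and $w=1/v$ in case (b). We verify (2). Fix $i$, and put $h(\theta)=(ws^2_{D_{-i}})(\cos\theta)$ on $[0,\pi]$. This extends to a periodic $C^2$ function on $\mathbb R$, which is odd in case (a) and even in case (b). Its maximum $h_*$ is attained in $[0,\pi]$.

By (1) and Bernstein's inequality, the $j$-th derivative of $s^2_{D_{-i}}$ in $\theta$ is at most $CM^j\|s^2_{D_{-i}}\|$ in modulus, for $j=1,2$. In case (a), moving a distance $c/M$ from a maximizer of $s^2_{D_{-i}}$ shows that $h_*\ge c\|s^2_{D_{-i}}\|/M$. In case (b), Theorem 4 and (10) give $\max w\le Cn\min w$ and $\|\log w\|_{C^3}\le Cn^9$. In both cases,

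$$|\ddot h|\le CM^3h_* .$$

Up to a factor independent of $x$, the score (15) equals $h+O(M^{-5}h_*)$. This is immediate in case (b). In case (a), Theorem 4 and (10) give $n/(\pi v)=w+O(n^{-1/2})=w+O(M^{-6})$, and we use $\|s^2_{D_{-i}}\|\le CMh_*$.

Some candidate lies within angular distance $CN^{-1/2}$ of the maximizer of $h$. At that candidate, $h\ge(1-CM^3/N)h_*\ge(1-CM^{-5})h_*$, so in particular it is not in $D_{-i}$. Stability now gives $h(\theta_i)\ge(1-CM^{-5})h_*$. Taylor's formula for the nonnegative function $h_*-h$ yields

$$\dot h(\theta_i)^2\le2\sup|\ddot h|\,\big(h_*-h(\theta_i)\big)\le CM^{-2}h_*^2 .$$

This is (2). Part (a) now follows from Theorem 3(a), with $g=\log\rho$, and Theorem 2.

For part (b), apply Theorem 3(b) with $g=-\log v$. By Theorem 4, (10) and dominated convergence, $\mathcal G(v)\sim2n/(\pi\mathcal G(\rho))$. Hence

$$\rho s_D^2=\big(1+o(1)\big)\,\mathcal G(\rho)B_M\,\frac{\pi\kappa_n}{2n}\big(2\sin\theta\cos^2\phi+O(M^{-1/4})\big).$$

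Since $\kappa_n/n\le Cn=O(\log M)$, (11) gives the stated profile. The function $\beta(n\theta)$ is maximal at an angle of order $1/n$, which exceeds $2M^{-2/3}$ for large $M$. Within $O(1/M)$ of that angle there is a point with $\cos^2\phi=1$. So $\|\rho s_D^2\|\sim c_*\mathcal G(\rho)B_M$, and Theorem 2 completes (b).

Finally, let $\rho$ be constant. In both cases, $s_D^2/B_M$ is bounded, and on compact subsets of $(0,\pi)$ it equals $\cos^2\phi+o(1)$ with $\dot\phi\sim M$. Its mean over $[-1,1]$ therefore tends to $1/2$. ∎
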